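# ON THE BEST ORDER OF CONVERGENCE OF LAPLACIAN HISTOSPLINES ON CONVEX PARTITIONS OF A CUBE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Laplacian histospline of order $m$ is the function of least roughness with prescribed integrals over the cells of a partition. We ask how small its error can be made by choosing a partition of the $d$-dimensional cube, $d\ge2$, into at most $N$ convex cells. The data are exact. The error is measured in the roughness seminorm, in the worst case over a ball of sufficiently smooth functions with compact support in the cube.

The best order is exactly $N^{-1}$ for $m=1$ and exactly $N^{-2}(\log N)^{1/2}$ for $m=2$. For $m=3$ it is $N^{-5/2+o(1)}$. These orders do not depend on $d$, although the constants and the required smoothness do. Cells of bounded eccentricity give no better than $N^{-(m+1)/d}$. For $m\ge4$ we obtain upper and lower bounds whose exponents are independent of $d$ but do not match.

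The upper bounds come from an explicit partition into parallel slabs, each cut at most once. The lower bounds hold for all convex partitions, with no condition on the size or shape of the cells.

AMS (MOS) Subject Classifications: 41A15, 41A25, 41A63.

Key Words: Laplacian histosplines, Volume matching, Convex partitions, Saturation, Negative Sobolev norms, Irregularities of distribution.

## SIGNIFICANCE AND EXPLANATION

A smooth density can be estimated from its totals over $N$ districts by taking the least rough function that has those totals. If the districts may be chosen, a grid of small cubes is the obvious choice, and its accuracy deteriorates quickly as the number of variables grows.

We show that, for very smooth densities vanishing near the boundary and for exact totals, long thin wedges give an order of accuracy that does not deteriorate. With the thin plate measure of roughness they are better than squares already in the plane. For the membrane and thin plate measures we also show that no system of convex districts has a better worst-case order. In the thin plate case that order contains a factor $\sqrt{\log N}$, for a reason akin to the impossibility of spreading $N$ points perfectly evenly over a square.

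## 1. Introduction

Suppose that a density $u$ on $\Omega=(0,1)^d$, $d\ge2$, is known only through its integrals over the cells of a partition $\mathcal P$. Put

$$A(u,v)=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\int_\Omega D^\alpha u\,D^\alpha v,\qquad |u|_m=A(u,u)^{1/2}. \tag{1.1}$$

Following a proposal of Tobler [12] for $m=1$, Dyn and Wahba [7] estimate $u$ by the function $\hat u\in H^m(\Omega)$ which minimizes $|\hat u|_m$ subject to

$$\int_P\hat u=\int_Pu,\qquad P\in\mathcal P. \tag{1.2}$$

They show that $\Delta^m\hat u$ is constant on each cell, call $\hat u$ a Laplacian histospline, and single out $m=1,2$ as the cases of practical interest. Their theory allows irregular cells. Our subject is how much accuracy this freedom can buy.

A *convex partition* is a finite family of disjoint nonempty open convex subsets of $\Omega$ covering it up to a null set. Two minimizers in (1.2) differ by a polynomial of degree less than $m$, so $|u-\hat u|_m$ is always well defined. To separate the effect of the partition from that of the natural boundary conditions, we take $u$ in

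$$U_r=\{u\in C_c^\infty(\Omega):\|u\|_{C^r}\le1\}.$$

**Problem.** For fixed large $r$, find the order of

$$e_m(N)=\inf_{\mathcal P}\ \sup_{u\in U_r}|u-\hat u|_m ,$$

where $\mathcal P$ ranges over the convex partitions with at most $N$ cells.

We prove that, for $d\ge2$, $r\ge r_0(d,m)$ and all large $N$,

$$cN^{-1}\le e_1(N)\le CN^{-1}, \tag{1.3}$$

$$cN^{-2}\sqrt{\log N}\le e_2(N)\le CN^{-2}\sqrt{\log N}, \tag{1.4}$$

$$c_\eta N^{-(m-1/2)-\eta}\le e_m(N)\le CN^{-1-m/2},\qquad m\ge3,\ \eta>0 . \tag{1.5}$$

Here and below $c,C$ are positive constants which may depend on $d,m,r$ but not on $N$ or the partition. For $m=3$, (1.5) determines the exponent $5/2$. For $m\ge4$ a gap remains.

Cells of bounded eccentricity cannot do better than $N^{-(m+1)/d}$. Thus thin cells improve the order in every case except $m=1$, $d=2$. Moreover, if $m=2$, or if $m=1$ and $d\ge3$, the power $N^{-m}$ cannot be improved for any nonzero $u\in C_c^\infty(\Omega)$, even by partitions adapted to $u$.

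The closest earlier work known to us concerns piecewise constants in $L_p$. Davydov [4] and Davydov, Kozynenko and Skorokhodov [5] showed that anisotropic convex cells, adapted to the function, improve the order $N^{-1/d}$ to $N^{-2/(d+1)}$, which is the saturation order. Our problem amounts to approximating $\Delta^mu$ by piecewise constants in a norm of order $-m$, so their result for $p=2$ corresponds to $m=0$. For $m\ge1$ it turns out that a fixed partition removes $d$ from the exponent. Error bounds for kernel histopolation, based on power functions, are given in [2]. For superconvergence and saturation with point data see [10], [13]. We know of no earlier determination of the best order for histosplines over all convex partitions.

Several of our tools are borrowed. The duality in Section 2 is the usual starting point for superconvergence [10]. That the shadow of a polytope is a spline goes back to Curry and Schoenberg [3]. Obtaining dimension-free orders from a Fourier expansion into ridge functions is familiar from neural networks [1], [11]. There the ridge functions may overlap, while our cells must be disjoint. The cubature in Section 3 uses the standard devices of lattice rules and change of variables [6, Chapter 8].

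The logarithm in (1.4) is obtained by adding almost orthogonal test functions of different aspect ratios. This is Roth's method [9], which Bykovskii and Temlyakov applied to cubature (see [6]). The difficulty here is that each test function meets a large and uncontrolled number of cells, and must have integral exactly zero on every one of them.

Section 2 contains the lower bounds that can be proved one cell at a time. The partition is constructed in Section 3. In Section 4 we show that a convex partition with thin cells is layered near many points, and in Section 5 we use the layers to prove the lower bounds in (1.4) and (1.5). Section 6 treats the roughness criterion taken over the whole space.

## 2. A Dual Formula, and Test Functions Inside One Cell.

Let $\mathcal P$ be a convex partition with at most $N$ cells, and let

$$Z=\Big\{\varphi\in H^m(\Omega):\int_P\varphi=0\text{ for all }P\in\mathcal P\Big\}.$$

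Modulo polynomials of degree less than $m$, the error $u-\hat u$ is the $A$-orthogonal projection of $u$ on $Z$. For $u\in C_c^\infty(\Omega)$, integration by parts therefore gives

$$|u-\hat u|_m=\sup\Big\{\int_\Omega f\varphi:\ \varphi\in Z,\ |\varphi|_m\le1\Big\},\qquad f=(-\Delta)^mu. \tag{2.1}$$

For an open cube $Q\subset\Omega$, let $S_Q(f)$ be the same supremum restricted to $\varphi\in Z\cap C_c^m(Q)$. Put

$$Q_0=(\tfrac14,\tfrac34)^d,\qquad \mathcal M=\{x_k,\ x_k^2:1\le k\le d\},\qquad S=\max_{q\in\mathcal M}S_{Q_0}(q).$$

Each $q\in\mathcal M$ is $(-\Delta)^m$ of a polynomial. Multiplying that polynomial by a cutoff equal to $1$ on $Q_0$, we get

$$\sup_{u\in U_r}|u-\hat u|_m\ge cS . \tag{2.2}$$

**Lemma 2.1.** *Let $E_i\subset Q$ be finitely many disjoint open ellipsoids, each contained in a cell. Let $l_i$ and $\delta_i$ be the longest and shortest semi-axes of $E_i$, and $v_i$ the direction of a longest one. If $k\in\{1,2\}$, $f$ is smooth, and $|\partial_{v_i}^kf|\ge\mu_i\ge0$ on $E_i$, then*

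$$S_Q(f)^2\ge c\sum_i\mu_i^2\,l_i^{2k}\,\delta_i^{2m}\,|E_i| .$$

*Proof.* Let $\chi_i$ be a fixed nonnegative radial bump on the unit ball, transported affinely to $E_i$, and let $\varphi_i=l_i^k\partial^k_{v_i}\chi_i$. Then $\varphi_i\in Z$ and

$$\Big|\int f\varphi_i\Big|\ge c\mu_il_i^k|E_i|,\qquad |\varphi_i|_m^2\le C\delta_i^{-2m}|E_i| .$$

The $\varphi_i$ are $A$-orthogonal, so $S_Q(f)^2\ge\sum_i(\int f\varphi_i)^2/|\varphi_i|_m^2$. ∎

The nonempty intersections of the cells with $Q$ form a convex partition $\mathcal P_Q$ of $Q$. By John's theorem [8], each $P\in\mathcal P_Q$ contains an ellipsoid $E_P$ whose concentric $d$-fold dilate contains $P$. Denote its semi-axes by $a_1\ge\dots\ge a_d$. Call $P$ *large* if $|P|\ge|Q|/(2N)$. The large cells cover at least half of $Q$. Since $a_1\le\sqrt d$, they satisfy

$$a_{d-1}a_d\ge c|Q|/N,\qquad\text{and}\qquad a_1^2a_d\ge c|Q|/N\ \text{ if }d\ge3 . \tag{2.3}$$

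Apply Lemma 2.1 on $Q_0$ with $k=1$ to $f=x_1,\dots,x_d$, and add. By (2.3),

$$S^2\ge c\sum_Pa_1^2a_d^{2m}|P|\ \ge\ cN^{-2}\sum_{P\text{ large}}a_d^{2m-2}|P| . \tag{2.4}$$

**Theorem 2.1.** *Let $d\ge2$.*

*(i) $e_1(N)\ge c/N$.*

*(ii) Let $0\ne u\in C_c^\infty(\Omega)$, and suppose that $m=2$, or that $m=1$ and $d\ge3$. Then $|u-\hat u|_m\ge c(u)N^{-m}$ for every convex partition with at most $N$ cells.*

*(iii) Let $0\ne u\in C_c^\infty(\Omega)$ and $m\ge1$. Then $|u-\hat u|_m\ge c(u,\beta)N^{-(m+1)/d}$ for every convex partition with at most $N$ cells in which each cell has diameter at most $\beta$ times its inradius.*

*Proof.* Part (i) follows from (2.2) and (2.4).

In (ii) and (iii), $f=(-\Delta)^mu$ is nonzero and has compact support. We may assume $\max f>0$. For small $\epsilon>0$ the function $f+\epsilon|x|^2$ has an interior maximum, so the Hessian of $f$ is uniformly negative definite on some cube $Q$. Lemma 2.1 with $k=2$ gives $S_Q(f)^2\ge c(u)\sum a_1^4a_d^{2m}|P|$, and (2.3) proves (ii).

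For (iii), choose $Q$ on which $|\partial_1f|$ is bounded away from zero. If $P\in\mathcal P$ meets the concentric cube of half the size, then $P\cap Q$ contains a homothetic copy of $P$ of ratio $c(u)$. Hence it contains a ball of radius $c(u,\beta)|P|^{1/d}$. Lemma 2.1 with $k=1$ gives $S_Q(f)^2\ge c(u,\beta)\sum|P|^{1+2(m+1)/d}$, the sum being over these cells. Their total volume is at least $2^{-d}|Q|$, and Hölder's inequality finishes the proof. ∎

## 3. An Explicit Partition into Slabs and Wedges.

Write the points of $\Omega$ as $(t,z)$, with $t\in I=(0,1)^{d-1}$. For $n\ge2$ put

$$R_1(n)=n^{-1},\qquad R_2(n)=n^{-2}\sqrt{\log n},\qquad R_m(n)=n^{-1-m/2}\quad(m\ge3).$$

Note that $R_m(n)\ge cn^{-m}$.

The integral of $\varphi$ over a thin wedge is a twice integrated projection of $\varphi$, evaluated at the edge of the wedge. We shall write $\int f\varphi$ as a sum of double integrals of such quantities, and place the edges at the nodes of cubature rules. Two lemmas are needed.

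Let $\gamma$ be the increasing map of $[0,1]$ onto itself with $\gamma'(y)=\text{const}\cdot(y(1-y))^{2m+4}$. Let $y_j$ be the fractional part of $j\sqrt2$. For functions of two variables on a strip, put

$$\|G\|_*^2=\sum_{|\alpha|\le m+2,\ \alpha_2\le m}\|D^\alpha G\|_{L_2}^2 .$$

**Lemma 3.1.** *Let $n\ge2$ and $z_0$ be real, and let $z_j=z_0+j/n$. If $G\in C^\infty([0,1]\times\mathbb R)$ vanishes for $z\notin(0,1)$, then*

$$\Big|\iint G-\frac1n\sum_{j\in\mathbb Z}\gamma'(y_j)\,G(\gamma(y_j),z_j)\Big|\le CR_m(n)\|G\|_* .$$

*Proof.* The function $H(y,z)=\gamma'(y)G(\gamma(y),z)$ has the same integral as $G$, and its periodic extension in $y$ is of class $C^{m+2}$. Each term in a derivative of $H$ of order at most $m+2$ contains a factor $\gamma^{(i)}$ with $1\le i\le m+3$. Since $(\gamma^{(i)})^2\le C\gamma'$, we have $\|H\|_*\le C\|G\|_*$.

Let $\hat H(k,\zeta)=\iint He^{-2\pi i(ky+\zeta z)}$ and $\zeta_{kl}=n(l-k\sqrt2)$. By Poisson summation the error is at most

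$$\sum_{(k,l)\in\mathbb Z^2\setminus\{0\}}|\hat H(k,\zeta_{kl})| .$$

Put $v_{kl}=(1+|k|)^2(1+|k|+|\zeta_{kl}|)^m$. For fixed $k$ the functions $e^{2\pi i\zeta_{kl}z}$ are orthogonal on $(0,\lceil n\rceil/n)$. Bessel's inequality, applied to the derivatives of $H$, gives

$$\sum v_{kl}^2|\hat H(k,\zeta_{kl})|^2\le C\|H\|_*^2 .$$

By the Cauchy–Schwarz inequality it remains to show that $\sum_{(k,l)\ne0}v_{kl}^{-2}\le CR_m(n)^2$.

The terms with $k=0$ contribute $O(n^{-2m})$. For $T\le|k|<2T$, the numbers $l-k\sqrt2$ are at distance at least $c/T$ from each other and from $0$. These terms contribute at most

$$CT^{-4}\sum_{p\ge1}\Big(T+\frac{np}T\Big)^{-2m}\le C\min\{T^{2m-4}n^{-2m},\ T^{-2m-2}n^{-1}\}.$$

Sum over $T=1,2,4,\dots$, using the first bound for $T\le\sqrt n$ and the second otherwise. ∎

For $0\ne\nu\in\mathbb Z^{d-1}$ and a function $\varphi$ on $I\times\mathbb R$, define the projection $\psi$ by requiring, for all continuous $h$,

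$$\int_{\mathbb R}\psi(s,z)h(s)\,ds=\int_I\varphi(t,z)h(\nu\cdot t)\,dt . \tag{3.1}$$

**Lemma 3.2.** *Let $\varphi$ be smooth on $\bar I\times\mathbb R$, with all derivatives bounded and square integrable. On each strip $\Sigma_a=(a,a+1)\times\mathbb R$, $a\in\mathbb Z$, the function $\psi$ is smooth up to the boundary, and*

$$\|\psi\|_{H^j(\Sigma_a)}\le C\|\varphi\|_{H^j(I\times\mathbb R)},\qquad 0\le j\le m,$$

*with $C$ independent of $\nu$ and $a$.*

*Proof.* For a face $\Gamma$ of $\bar I$, including $\bar I$ itself, define $T_\Gamma\varphi$ on $\Sigma_a$ by (3.1) with $\Gamma$ in place of $I$. If $\nu\cdot t$ is constant on $\Gamma$, the constant is an integer and $T_\Gamma\varphi=0$ on $\Sigma_a$.

Otherwise $\Gamma$ has a free coordinate $t_k$ with $|\nu_k|\ge1$. Then $T_\Gamma1\le1$, so $T_\Gamma$ does not increase the $L_2$ norm or the supremum norm. Integration by parts gives

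$$\nu_k\,\partial_sT_\Gamma\varphi=T_\Gamma\partial_k\varphi-T_{\Gamma\cap\{t_k=1\}}\varphi+T_{\Gamma\cap\{t_k=0\}}\varphi .$$

Thus a derivative of $\psi$ of order $j$ is a combination, with bounded coefficients, of functions $T_\Gamma D^\alpha\varphi$ with $|\alpha|+\operatorname{codim}\Gamma=j$. In particular it is bounded. The trace inequality, applied $\operatorname{codim}\Gamma$ times, gives the $L_2$ estimate. ∎

We now define the partition. Let $|\nu|=\sum|\nu_k|$ and $s_\nu=\min_{\bar I}\nu\cdot t$, so that $\nu\cdot t$ ranges over $(s_\nu,s_\nu+|\nu|)$ on $I$. Enumerate the pairs

$$(\nu,a),\qquad \nu\ne0,\quad a\in\mathbb Z,\quad s_\nu-1\le a<s_\nu+|\nu|,$$

by $\mu=1,2,\dots$ in order of nondecreasing $|\nu|$. For $2^i\le\mu<2^{i+1}$ put

$$p_\mu=2^{2i+1},\qquad l_\mu=2^i\big(2(\mu-2^i)+1\big).$$

Then $p_\mu\le2\mu^2\le C|\nu|^{2d}$. Every nonzero integer lies in exactly one progression $l_\mu+p_\mu\mathbb Z$: the power of $2$ dividing it determines $i$, and its odd part determines $\mu$.

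Let $M=\lfloor N/2\rfloor\ge2$, and divide $\Omega$ into the slabs $l/M<z<(l+1)/M$, $0\le l<M$. If $l=l_\mu+jp_\mu$ and $\mu$ is the number of $(\nu,a)$, cut the $l$-th slab by the hyperplane

$$z=\frac lM+\kappa\,\big(\nu\cdot t-a-\gamma(y_j)\big),\qquad \kappa=\frac1{M(|\nu|+1)} . \tag{3.2}$$

Over $I$ this hyperplane stays below the top of the slab. We call the part of the slab beneath it a *wedge*. The result is a convex partition $\mathcal P_N$ with fewer than $N$ cells.

**Lemma 3.3.** *There is $r_1=r_1(d,m)$ such that, for the partition $\mathcal P_N$, all $f\in C_c^\infty(\Omega)$ and all $\varphi\in Z$,*

$$\Big|\int_\Omega f\varphi\Big|\le CR_m(M)\,\|f\|_{C^{r_1}}\|\varphi\|_{H^m(\Omega)} .$$

*Proof.* Extend $\varphi$ boundedly to $H^m(I\times\mathbb R)$. In this proof $\lesssim$ denotes an inequality up to a factor $C|\nu|^C$, where $C$ depends only on $d$ and $m$.

Expand $f=\sum_\nu c_\nu(z)e^{2\pi i\nu\cdot t}$. Fix a smooth $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $\nu\ne0$ put

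$$F_\nu(s,z)=\chi(s-s_\nu)c_\nu(z)e^{2\pi is},$$

adding $\chi(s)c_0(z)$ when $\nu=(1,0,\dots,0)$. Then $f=\sum_{\nu\ne0}F_\nu(\nu\cdot t,z)$ on $\Omega$. The function $g_\nu=\partial_s(\partial_s+\kappa\partial_z)F_\nu$ vanishes unless $0<z<1$ and $s>s_\nu-1$, and

$$\|g_\nu\|_{C^{m+2}}\le C(r_1)\,|\nu|^{m+4-r_1}\|f\|_{C^{r_1}} . \tag{3.3}$$

Fix $\nu$, let $\psi$ be as in (3.1), and put

$$W(\tau,z)=\int_0^\infty\!\!\int_0^\infty\psi(\tau+\xi+\xi',z+\kappa\xi')\,d\xi\,d\xi'
=\frac1\kappa\int_{\substack{t\in I\\ 0<\zeta-z<\kappa(\nu\cdot t-\tau)}}\varphi(t,\zeta)\,dt\,d\zeta . \tag{3.4}$$

This vanishes for $\tau\ge s_\nu+|\nu|$. Since $F_\nu(s,z)=\int_0^\infty\int_0^\infty g_\nu(s-\xi-\xi',z-\kappa\xi')\,d\xi\,d\xi'$, Fubini's theorem gives

$$\int_\Omega F_\nu(\nu\cdot t,z)\,\varphi=\sum_{a=s_\nu-1}^{s_\nu+|\nu|-1}\ \iint_{\Sigma_a}g_\nu W . \tag{3.5}$$

For the pair $(\nu,a)$ with number $\mu$, put $n=M/p_\mu$, $z_j=(l_\mu+jp_\mu)/M$, and

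$$\mathcal E(\varphi)=\iint_{\Sigma_a}g_\nu W-\frac1n\sum_j\gamma'(y_j)\,(g_\nu W)(a+\gamma(y_j),z_j).$$

Only nodes with $0<z_j<1$ contribute. At such a node $\kappa W$ is the integral of $\varphi$ over a wedge of $\mathcal P_N$. So the sum over $j$ vanishes when $\varphi|_\Omega\in Z$. In view of (3.3) and (3.5), the lemma follows, for $r_1$ large enough, from the estimate

$$|\mathcal E(\varphi)|\lesssim R_m(M)\,\|g_\nu\|_{C^{m+2}}\|\varphi\|_{H^m}\qquad\text{for all }\varphi\in H^m(I\times\mathbb R). \tag{3.6}$$

To prove (3.6), note that $\|W\|_{L_2(\Sigma_a)}\lesssim\|\varphi\|_{L_2}$, that the wedges are disjoint subsets of $\Omega$, and that $1/(n\kappa)\lesssim1$. Hence

$$|\mathcal E(\varphi)|\lesssim\|g_\nu\|_\infty\|\varphi\|_{L_2}. \tag{3.7}$$

This settles the case $n<2$, in which $M\lesssim1$. It also allows us to assume that $\varphi$ is smooth with compact support in $\bar I\times\mathbb R$.

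Split $\varphi$ by the Fourier transform in $z$. The part with frequencies of modulus greater than $M$ has $L_2$ norm at most $CM^{-m}\|\varphi\|_{H^m}$, and is covered by (3.7). It remains to treat the other part. For this part $\kappa\partial_z$ acts with $L_2$ norm at most $2\pi$ on $W$ and its derivatives. By (3.4),

$$\partial_\tau W=-\int_0^\infty\psi(\tau+\xi,z+\kappa\xi)\,d\xi,\qquad \partial_\tau^2W=\psi-\kappa\partial_z\partial_\tau W .$$

Formula (3.4), the first identity and Lemma 3.2 give $\|D^\alpha W\|_{L_2(\Sigma_a)}\lesssim\|\varphi\|_{H^m}$ for $\alpha_1\le1$, $\alpha_2\le m$. The second identity extends this, by induction on $\alpha_1$, to all $|\alpha|\le m+2$ with $\alpha_2\le m$. It also shows that $W$ is smooth up to the boundary of $\Sigma_a$. Therefore

$$\|g_\nu W\|_*\lesssim\|g_\nu\|_{C^{m+2}}\|\varphi\|_{H^m}.$$

Lemma 3.1 and the inequality $R_m(n)\lesssim R_m(M)$ yield (3.6). ∎

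**Theorem 3.1.** *Let $d\ge2$, $m\ge1$ and $r\ge r_0=r_1+2m$. For all large $N$ the histospline on $\mathcal P_N$ is unique, and*

$$\|u-\hat u\|_{H^m(\Omega)}\le CR_m(N)\|u\|_{C^r},\qquad u\in C_c^\infty(\Omega).$$

*In particular, the upper bounds in (1.3)–(1.5) hold.*

*Proof.* Fix finitely many $f_j\in C_c^\infty(\Omega)$ such that no nonzero polynomial of degree less than $m$ is orthogonal to all of them. By [7, Lemma 2.2], applied after subtracting a polynomial,

$$\|\varphi\|_{H^m}\le C|\varphi|_m+C\sum_j\Big|\int f_j\varphi\Big| .$$

For $\varphi\in Z$ and large $N$, Lemma 3.3 allows the sum to be absorbed in the left side. Thus $\|\varphi\|_{H^m}\le C|\varphi|_m$ on $Z$. This gives uniqueness, and together with (2.1) and Lemma 3.3 it gives the estimate. ∎

## 4. The Layered Structure of a Partition with Thin Cells.

We return to an arbitrary convex partition with at most $N$ cells. In this section and the next, "cell" means a cell of $\mathcal P_{Q_0}$. The constants of this section depend only on $d$. We assume that

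$$\text{the large cells with }a_d\le N^{-2/3}\text{ cover at least a quarter of }Q_0 . \tag{4.1}$$

The opposite case will follow at once from (2.4).

Write $x=(x',x_d)$, and call the last coordinate vertical. Each cell is the interior of a polytope, being the intersection of $Q_0$ with half-spaces that separate it from the other cells. Call a vertical line *generic* if it meets no vertical facet and no face of dimension at most $d-2$. Almost every vertical line is generic.

On a generic line, the facets cross at heights $\beta_0<\dots<\beta_p$. The facet hyperplane at height $\beta_j$ is the graph of an affine function $\lambda_{\beta_j}(t)$, and it is shared by the two cells that meet there when $0<j<p$. For $\beta_{j-1}<b<\beta_j$ define $\lambda_b$ by linear interpolation in $b$. We call the affine functions $\lambda_b$ the *leaves* of the line. The graph of $\lambda_b$ crosses the line at height $b$.

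After a permutation of coordinates, a fraction at least $1/d$ of the volume in (4.1) belongs to cells for which the unit vector along the shortest axis of $E_P$ has vertical component at least $d^{-1/2}$. Take the union of the concentric half-size copies of these ellipsoids. Remove the nongeneric lines and a sufficiently thin fixed neighborhood of $\partial Q_0$. This leaves a set $X$ with

$$|X|\ge c_0>0,\qquad \operatorname{dist}(X,\partial Q_0)\ge c .$$

For $x\in X$ in the cell $P$, let $\sigma_x$ be the affine function whose graph passes through $x$ and is orthogonal to the shortest axis of $E_P$. Then $|\nabla\sigma_x|\le\sqrt{d-1}$. Define

$$D(x,\ell)=\{t:|t-x'|<\ell\},\qquad B(x;\ell,w)=\{(t,z):t\in D(x,\ell),\ |z-\sigma_x(t)|<w\}.$$

With $L_x=a_{d-1}/(4\sqrt d)\le1$ and $\delta_x=a_d/4$, we have

$$B(x;L_x,\delta_x)\subset P,\qquad L_x\delta_x\ge c/N,\qquad c/N\le\delta_x\le N^{-2/3}. \tag{4.2}$$

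The vertical chords of $P$ have length at most $C\delta_x$. Over $D(x,L_x)$ the graph of $\sigma_x$ lies between the two facet hyperplanes of $P$ met by the vertical line through $x$. Their gradients therefore differ from $\nabla\sigma_x$ by at most $C\delta_x/L_x$. Consequently the leaf through $x$ satisfies

$$|\lambda_{x_d}(t)-\sigma_x(t)|\le C\delta_x|t-x'|/L_x . \tag{4.3}$$

We shall use the following fact repeatedly.

(H) *An affine function that is positive on a ball lies between $\frac12$ and $\frac32$ times its central value on the concentric ball of half the radius.*

Let $X_\ell=\{x\in X:L_x\ge2\ell\}$. Suppose that $x,y\in X_\ell$, $x'=y'$ and $x_d<y_d$. Over $D(x,2\ell)$ the graphs of $\sigma_x$ and $\sigma_y$ are parallel or lie in different cells, so they do not meet. By (H),

$$\sigma_y-\sigma_x\ge\tfrac12(y_d-x_d)\quad\text{on }D(x,\ell). \tag{4.4}$$

Call $B(x;\ell,w)$ *clean* if every cell that meets it has a vertical projection containing $D(x,\ell)$.

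**Lemma 4.1.** *Let $0<\ell\le1$ and $w>0$.*

*(a) For each point $p$, the set of $x\in X_\ell$ with $p\in B(x;\ell,w)$ has measure at most $C\ell^{d-1}w$.*

*(b) The set of $x\in X_\ell$ for which $B(x;\ell,w)$ is not clean has measure at most $CN\ell w$.*

*Proof.* In (a) we have $|x'-p'|<\ell$. By (4.4), two such points on one vertical line are less than $4w$ apart.

For (b), fix a cell $P$, and consider those $x$ for which $P$ violates the definition. Then $x'$ is within $\ell$ of the boundary of the projection of $P$. This projection is a convex subset of the unit cube, so $x'$ is confined to a set of $(d-1)$-dimensional measure at most $C\ell$.

By (4.2), $P$ is not the cell of $x$. Hence the part of $P$ over $D(x,\ell)$, being convex, lies entirely above or entirely below the graph of $\sigma_x$. Suppose it lies above for two such points $x,y$ on one vertical line, with $x_d<y_d$. For $p\in P\cap B(x;\ell,w)$ we get

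$$\sigma_y(p')<p_d<\sigma_x(p')+w ,$$

so $y_d-x_d<2w$ by (4.4). The case "below" is symmetric. Thus $P$ accounts for a set of measure at most $C\ell w$, and we sum over the cells. ∎

**Lemma 4.2.** *Let $x\in X_\ell$ and $D=D(x,\ell)$. Suppose that $B=B(x;2\ell,6w)$ is clean and contained in $Q_0$, and that $|\lambda_{x_d}-\sigma_x|\le w$ on $D$. Then, for $t\in D$ and $|b-x_d|<w$, $b\notin\{\beta_j\}$,*

$$\tfrac12\le\partial_b\lambda_b(t)\le\tfrac32,\qquad|\lambda_b(t)-\sigma_x(t)|\le\tfrac52w, \tag{4.5}$$

*and $(t,\lambda_b(t))$ lies in the same cell as $(x',b)$.*

*Proof.* Let $P$ be the cell of $(x',b)$, and let $\lambda^-,\lambda^+$ be the leaves at the ends of its chord. Since $P$ meets $B$, its projection contains $D(x,2\ell)$, and so $\lambda^+>\lambda^-$ there. Now (H) gives the first part of (4.5). Integration in $b$ gives the second.

Let $T(t)$ be the upper end of the vertical chord of $P$ over $t$. It is concave and continuous on $D(x,2\ell)$. We show that $T>\lambda_b$ on $D$. The argument for the lower end is symmetric.

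Suppose first that $T(x')\ge x_d+6w$. Then $P$ is the cell of $x$, or lies above the graph of $\sigma_x$ over $D(x,2\ell)$. In either case $T\ge\sigma_x$ there. Concavity gives $T-\sigma_x\ge3w$ on $D$, which suffices by (4.5).

Otherwise the next cell $P^+$ on the line also meets $B$. If the assertion fails, continuity gives $t\in D$ with $T(t)=\lambda_b(t)<\lambda^+(t)$. The open set $B\cap\{T<z<\lambda^+\}$ is then nonempty, so it meets some cell $P'$. Since $P^+$ lies above the graph of $\lambda^+$, the cell $P'$ lies between $P$ and $P^+$ on some vertical line. All three projections contain $D(x,2\ell)$, and the vertical order of disjoint open convex sets is locally constant. Hence $P'$ lies between $P$ and $P^+$ over $x'$ as well, a contradiction. ∎

Consider a *layer* $\{t\in D,\ \lambda_{b'}(t)<z<\lambda_{b''}(t)\}$ within the range of Lemma 4.2. The integral of a bounded function $\varphi$ over the part of the layer in a cell $P$ equals

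$$\int_{\{b\in(b',b''):\,(x',b)\in P\}}\ \int_D\varphi(t,\lambda_b(t))\,\partial_b\lambda_b(t)\,dt\,db . \tag{4.6}$$

Since $\partial_b\lambda_b$ is affine, all these integrals vanish if $\varphi$ is orthogonal to the affine functions on each leaf.

## 5. Lower Bounds for the Criteria of Order Two and Higher.

Let $m\ge2$. By (4.6), a profile $g(t)$ orthogonal to the affine functions, restricted to a layer, has integral zero on every cell. To make it smooth we must cut it off at the top and bottom of the layer. This can be done inside a single cell, but the cell is so thin that the cost in roughness would be too great. We therefore widen the profile step by step on the way to that cell. Each widening by a factor $\rho$ reduces its mass by about $\rho^2$.

Fix $\Theta\in C^{m+1}(\mathbb R)$ which is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and is an increasing polynomial of degree $k=2m+3$ on $[0,1]$. Let $\Pi_j$ denote the polynomials in $t$ of degree at most $j$.

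**Lemma 5.1.** *There is $C_0=C_0(d,m)\ge1$ with the following property. Let $\rho\ge2$. Let $g\in L_1$ be supported in $|t|\le\ell$ and orthogonal to $\Pi_1$. Let $G$ be affine, with $\frac12\le G\le\frac32$ for $|t|<\rho\ell$. Then there is a smooth $\tilde g$, compactly supported in $|t|<\rho\ell$ and orthogonal to $\Pi_1$, such that $g-\tilde g$ is orthogonal to $G^{-k}\Pi_{k+1}$ and*

$$\|\tilde g\|_1+\sum_{|\alpha|\le m+1}(\rho\ell)^{d-1+|\alpha|}\|D^\alpha\tilde g\|_\infty\le C_0\rho^{-2}\|g\|_1 .$$

*The function $\tilde g$ depends continuously on $g$ and $G$.*

*Proof.* Scale so that $\rho\ell=1$. Fix a nonzero bump $\chi\ge0$ in the unit ball, and give $V=G^{-k}\Pi_{k+1}$ the inner product $\int\chi vv'$. Its norm $\|\cdot\|_\chi$ dominates the $C^{m+1}$ norm on the ball, uniformly in $G$. Let $v\in V$ represent the functional $v'\mapsto\int gv'$, and put $\tilde g=\chi v$. Then $g-\tilde g$ is orthogonal to $V$, and $V$ contains $\Pi_1$. Subtracting from $v$ its linear Taylor polynomial at $0$, we get

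$$\|v\|_\chi^2=\int gv\le C\rho^{-2}\|g\|_1\|v\|_{C^2}\le C\rho^{-2}\|g\|_1\|v\|_\chi .$$

The estimate follows. ∎

**Lemma 5.2.** *Let $\rho\ge4C_0$. There are $\varepsilon,c,C>0$, depending only on $d,m,\rho$, such that the following holds for large $N$ under assumption (4.1). Let*

$$N^{-2/3}<w\le(\varepsilon/N)^{1/2},\qquad \ell=\frac{\varepsilon}{Nw},\qquad w_i=(2\rho)^{-i}w .$$

*Then there are $q\in\mathcal M$ and $\Phi=\sum_{i\ge0}\Phi^{(i)}\in Z$, with $\Phi^{(i)}\in C_c^{m+1}(Q_0)$, such that*

$$\int q\,\Phi\ge c\,\ell^2, \tag{5.1}$$

$$\|D^\alpha\Phi^{(i)}\|_\infty\le C\,(C_0\rho^{-2})^i\,\frac{w_i}{w}\,w_i^{-|\alpha|},\qquad|\alpha|\le m+1, \tag{5.2}$$

*and $\Phi^{(i)}=0$ whenever $w_i<c/N$.*

*Proof.* Fix a smooth even function $\omega$, compactly supported in the unit ball of $\mathbb R^{d-1}$, with $\int\omega=0$ and $\int\omega|t|^2=1$. Put

$$K=1+6C_0\|\omega\|_1,\qquad J=\lceil6/c_0\rceil,\qquad H=JK,\qquad\ell_i=\rho^i\ell .$$

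Then $w_i\le\ell_i$ and $\ell_iw_i=2^{-i}\varepsilon/N$. In Steps 1–4 the constants do not depend on $\rho$ or $\varepsilon$.

*Step 1. Choice of points.* For $x\in X$ let $n(x)$ be the least $n$ with $w_n\le\delta_x$. By (4.2), $n(x)\ge1$, and

$$\ell_{i+1}\le\frac{\rho\varepsilon}{N\delta_x}\le C\rho\varepsilon L_x,\qquad 0\le i<n(x).$$

Take $\varepsilon$ small and $N$ large. For these $i$ we then have $4\ell_{i+1}\le L_x$, and (4.3) gives $|\lambda_{x_d}-\sigma_x|\le\delta_x<w_i$ on $D(x,\ell_{i+1})$. Moreover the boxes

$$B(x;2\ell_{i+1},6Hw_i),\qquad0\le i<n(x), \tag{5.3}$$

lie in a fixed compact subset of $Q_0$.

Let $X'$ be the set of $x\in X$ for which all the boxes (5.3) are clean. By Lemma 4.1(b),

$$|X\setminus X'|\le CNH\sum_i\ell_{i+1}w_i\le CH\rho\varepsilon\le c_0/2$$

if $\varepsilon$ is small. For $x\in X'$ and $i<n(x)$, Lemma 4.2 applies with $(\ell_{i+1},Hw_i)$ in place of $(\ell,w)$.

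Let $\mathbf e$ be the vertical unit vector. The $J$ sets $X'-jKw\,\mathbf e$, $0\le j<J$, have total measure at least $3$, and for large $N$ they lie in $\Omega$. So two of them overlap in measure at least $J^{-2}$. Hence there is $h$ with $Kw\le h\le(J-1)Kw$ such that

$$Y=\{x\in X':x+h\mathbf e\in X'\}\quad\text{satisfies}\quad|Y|\ge J^{-2}.$$

*Step 2. Widening the profile.* Fix $x\in X'$ and write $n=n(x)$. Using the leaves of the vertical line through $x$, put

$$\Lambda_i=\lambda_{x_d+w_i}\quad(0\le i\le n),\qquad\Lambda_{n+1}=\lambda_{x_d},$$

$$\theta_i(t,z)=\Theta\Big(\frac{z-\Lambda_{i+1}(t)}{\Lambda_i(t)-\Lambda_{i+1}(t)}\Big),\qquad 0\le i\le n .$$

We use $\theta_i$ only over $D(x,\ell_{i+1})$ when $i<n$, and over $D(x,\ell_n)$ when $i=n$. There the denominator is at least $w_i/4$, by (4.5).

Let $g_0(t)=\ell^{1-d}\omega((t-x')/\ell)$. For $i<n$ obtain $g_{i+1}$ from $g_i$ by Lemma 5.1, centered at $x'$, with

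$$G_i=\frac{\Lambda_i-\Lambda_{i+1}}{w_i-w_{i+1}} .$$

This choice is admissible by (4.5). Thus $g_i$ is supported in $D(x,\ell_i)$ and orthogonal to $\Pi_1$, and for $|\alpha|\le m+1$

$$\|g_i\|_1\le\|\omega\|_1(C_0\rho^{-2})^i,\qquad\|D^\alpha g_i\|_\infty\le C(C_0\rho^{-2})^i\ell_i^{\,1-d-|\alpha|}. \tag{5.4}$$

Define

$$\varphi_x=g_0\theta_0+\sum_{i=1}^ng_i\,(\theta_i-\theta_{i-1}), \tag{5.5}$$

each product being extended by zero outside the support of its profile. For $x\in Y$ put $y=x+h\mathbf e$ and $\psi_x=\varphi_x-\varphi_y$. The points $x$ and $y$ have the same leaves and the same $g_0$. Therefore $\psi_x\in C_c^{m+1}(Q_0)$.

*Step 3. The cell integrals of $\psi_x$ vanish.* Regrouping (5.5) by layers, $\varphi_x$ is almost everywhere the sum of

- $g_0$, restricted to $z>\Lambda_0$;
- $g_{i+1}+(g_i-g_{i+1})\theta_i$, restricted to $\Lambda_{i+1}<z<\Lambda_i$, for $0\le i<n$;
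- $g_n\theta_n$, restricted to $\Lambda_{n+1}<z<\Lambda_n$.

On a leaf between $\Lambda_{i+1}$ and $\Lambda_i$ the argument of $\Theta$ stays in $[0,1]$, so $\theta_i(t,\lambda_b(t))$ belongs to $G_i^{-k}\Pi_k$. By Lemma 5.1, each term of the second kind is therefore orthogonal to $\Pi_1$ on every leaf of its layer. By (4.6) it has integral zero on every cell.

The last term is supported in the cell of $x$, by Lemma 4.2 and the inequality $w_n\le\delta_x$. Its integral is

$$\Big(\int_0^1\Theta\Big)\int g_n\,(\Lambda_n-\Lambda_{n+1})\,dt=0 .$$

The same statements hold for $y$. What remains of $\psi_x$ is $g_0$, restricted to the layer between $\lambda_{x_d+w}$ and $\lambda_{x_d+h+w}$. Since $h+w<Hw$, (4.6) applies to this layer too. Hence $\psi_x\in Z$.

*Step 4. Correlation with a quadratic.* Consider $\int\psi_x\,|t-x'|^2$. The integral in $z$ of the difference of the two functions $\theta_0$ is affine in $t$, and equals $h$ at $x'$. Since $\omega$ is even, the terms with $i=0$ contribute exactly $h\ell^2$.

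By (4.5) and (5.4), the other terms of $\varphi_x$ contribute in absolute value at most

$$\sum_{i\ge1}\|g_i\|_1\,\ell_i^2\cdot\tfrac32w_{i-1}\le\tfrac32\|\omega\|_1C_0\,\ell^2w\sum_{i\ge0}\Big(\frac{C_0}{2\rho}\Big)^i\le3\|\omega\|_1C_0\,\ell^2w .$$

The same is true for $\varphi_y$. By the choice of $K$, we obtain $\int\psi_x|t-x'|^2\ge\ell^2w$. Expanding the square and using $\int\psi_x=0$ gives

$$\sum_{q\in\mathcal M}\Big|\int q\psi_x\Big|\ge\tfrac12\ell^2w .$$

Hence some $q\in\mathcal M$ satisfies $\int_Y|\int q\psi_x|\,dx\ge c\ell^2w$.

*Step 5. Averaging.* All the objects above are Borel functions of $x$. Put

$$\Phi=\frac1w\int_Y\operatorname{sign}\Big(\int q\psi_x\Big)\,\psi_x\,dx .$$

Then $\Phi\in Z$, and (5.1) holds. Let $\Phi^{(i)}$ be the contribution of the terms of index $i$ in (5.5), from both $x$ and $y$.

By (4.5), the leaves occurring in these terms have bounded gradients. The lower bound on the denominators of the $\theta_i$, together with (5.4), shows that a derivative $D^\alpha$ of a term of index $i$ is at most

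$$C(C_0\rho^{-2})^i\,\ell_i^{\,1-d}\,w_i^{-|\alpha|}.$$

For $i\ge1$ the term belonging to $x$ is supported in $B(x;\ell_i,3Hw_{i-1})$, and $x\in X_{\ell_i}$. The same holds for $y$. For $i=0$ the difference of the two terms is supported in $B(x;\ell,3Hw)$. By Lemma 4.1(a), the $x\in Y$ that contribute to $\Phi^{(i)}$ at a given point form a set of measure at most $C\ell_i^{d-1}w_i$, where $C$ now depends on $\rho$. This proves (5.2).

Finally, a term of index $i\ge1$ occurs only if $w_{i-1}>\delta_x\ge c/N$ for some $x\in X$. ∎

**Theorem 5.1.** *Let $d\ge2$ and let $r$ be fixed. For all large $N$, every convex partition of $\Omega$ with at most $N$ cells satisfies*

$$\sup_{u\in U_r}|u-\hat u|_2\ge cN^{-2}\sqrt{\log N}\qquad(m=2),$$

$$\sup_{u\in U_r}|u-\hat u|_m\ge c_\eta N^{-(m-1/2)-\eta}\qquad(m\ge3,\ \eta>0\text{ fixed}).$$

*Proof.* By (2.2) it suffices to bound $S$ from below. If (4.1) fails, the large cells with $a_d>N^{-2/3}$ cover at least a quarter of $Q_0$. Then (2.4) gives $S\ge cN^{-(2m+1)/3}$, which is stronger than either assertion. So assume (4.1).

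Let $m=2$ and $\rho=4C_0$. The range of $w$ in Lemma 5.2 contains at least $c\log N$ powers of $2$. Since $\mathcal M$ is finite, there is a set $\mathcal W$ of at least $c\log N$ of them for which the lemma yields the same $q$. Denote the corresponding functions by $\Phi_w$, and put

$$\Psi=\sum_{w\in\mathcal W}w^2\Phi_w,\qquad\Psi_w^{(i)}=w^2\Phi_w^{(i)} .$$

Since $\ell w=\varepsilon/N$, (5.1) gives

$$\int q\Psi\ge cN^{-2}\,\#\mathcal W . \tag{5.6}$$

By (5.2), $\|D^\alpha\Psi_w^{(i)}\|_\infty\le C2^{-i}w_i^{2-|\alpha|}$ for $|\alpha|\le3$. Let $w'\le w$. Integrate by parts once, so that three derivatives fall on $\Psi^{(i)}_w$ and one on $\Psi^{(i)}_{w'}$. This gives

$$|A(\Psi_w^{(i)},\Psi_{w'}^{(i)})|\le C4^{-i}\,w'/w .$$

Hence $|\sum_w\Psi_w^{(i)}|_2\le C2^{-i}(\#\mathcal W)^{1/2}$. Summing over $i$, we get $|\Psi|_2\le C(\#\mathcal W)^{1/2}$. With (5.6) this yields $S\ge cN^{-2}\sqrt{\log N}$.

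Now let $m\ge3$. Choose $\rho\ge4C_0$ with $(2\rho)^{2\eta}\ge4C_0$, and take $w=\ell=(\varepsilon/N)^{1/2}$. Only indices with $(2\rho)^i\le C\sqrt N$ occur. By (5.2),

$$|\Phi|_m\le Cw^{-m}\sum_i\big(4C_0(2\rho)^{m-3}\big)^i\le Cw^{-m}\sum_i(2\rho)^{i(m-3+2\eta)}\le C_\eta N^{m-3/2+\eta}.$$

Since $\int q\Phi\ge c_\eta/N$, the second assertion follows. ∎

Theorems 2.1(i), 3.1 and 5.1 together prove (1.3)–(1.5).

## 6. The Roughness Criterion on the Whole Space.

In [7, Section 7] the integral in (1.1) is also taken over the whole space, which avoids solving a boundary value problem. Let $\tilde u$ minimize this modified seminorm, subject to the same cell integrals, among the distributions on $\mathbb R^d$ whose derivatives of order $m$ are square integrable.

**Corollary 6.1.** *The estimates (1.3)–(1.5) and Theorem 2.1 remain true, under the same hypotheses, when $|u-\hat u|_m$ is replaced by the modified seminorm of $u-\tilde u$.*

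*Proof.* Formula (2.1) holds with test functions on $\mathbb R^d$. Restriction to $\Omega$ maps these into $Z$ without increasing the seminorm, so the new error is at most $|u-\hat u|_m$. The test functions in all our lower bounds have compact support in $\Omega$, so they remain admissible with the same seminorm. ∎

**Remark.** Theorem 5.1 also limits the $L_2$ accuracy of the histospline of order one. Since $\Delta\hat u$ is then constant on each cell,

$$\int(-\Delta u)\,\varphi=\int(u-\hat u)(-\Delta\varphi)$$

for every $\varphi\in C_c^2(\Omega)$ with zero cell integrals. The test functions constructed for $m=2$ therefore give

$$\sup_{u\in U_r}\|u-\hat u\|_{L_2}\ge cN^{-2}\sqrt{\log N}$$

for $m=1$, large $N$, and every convex partition with at most $N$ cells. We have not proved a matching $L_2$ upper bound. The exact order of $e_3(N)$ within the factor $N^{o(1)}$, and the exponent of $e_m(N)$ for $m\ge4$, also remain open.
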